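# Worst-Case Convergence Time of the Adaptive Stochastic Neural Model: Sharp Constants at Thermal Equilibrium

Claude

*Autonomous unpublished manuscript*

Grossi's adaptive stochastic neural model (ASNM) alternates Glauber updates with unit increases in the weights of violated constraints. For $m$ constraints and cost parameter $\alpha$, its published convergence estimate is $m(\alpha+\ln m)$ cycles. We study how far this can be improved for independent set, clique and vertex cover constraints, with unit gain and unit initial weights.

Suppose that the network reaches thermal equilibrium in each cycle. Then the worst-case expected stopping time is $(\frac1{16}+o(1))\,m\ln m$ for fixed $\alpha\ge1$, and $(1+o(1))\,m(\alpha-\frac12\ln m)$ for $\alpha\ge\frac32\ln m$. For all other $\alpha\ge1$, our upper and lower bounds are within a factor $\frac98+o(1)$.

Without assuming equilibrium, we show that five disjoint cliques on $n$ vertices in total need $\Theta(m\alpha)$ expected cycles when $n/10\le\alpha\le m$. This holds for random updates and any number of sweeps per cycle.

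*Keywords*: Stochastic Hopfield networks; constraint weighting; stopping time; lower bounds; log-partition function.

## 1. Introduction

A Hopfield network handles constraints by charging a penalty for each violation. The ASNM algorithm [6] learns these penalties. It updates its units stochastically, adds one to the weight of every violated constraint, and repeats until the state is feasible.

Theorem 2 of Ref. 6 states that fewer than one violation is expected after $m(\alpha+\ln m)$ cycles. Its argument assumes a pessimistic scenario, in which every weight must climb to $\alpha+\ln m$ and only one weight grows in each cycle. No instance is shown to behave in this way. Since all violated constraints are penalized in parallel, one might hope for a much smaller bound.

We work directly with the stopping time. At thermal equilibrium, the regime of the Markov chain analysis in Ref. 6, the answer for fixed $\alpha$ is that the estimate can be divided by 16 and by no more.

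The constant has an informal explanation. With only $m$ constraints, a violation of weight $\gamma$ can lower the logarithm of the probability of feasibility by about $\alpha+\frac12\ln m-\gamma$ at most. A long run needs that probability to stay below about $1/m$. With $x$ violations per cycle, the weights can therefore rise to $\alpha+\frac12\ln m-\frac1x\ln m$, and this takes
$$\frac mx\Big(\alpha+\frac12\ln m-\frac1x\ln m\Big)$$
cycles. For fixed $\alpha$, the slowest runs have four violations per cycle.

Section 2 reviews earlier work, and Sec. 3 fixes the notation. Section 4 defines the model and proves the upper bounds. Section 5 gives two families of slow instances, the second of which needs no equilibrium assumption. Section 6 states what remains open.

## 2. Related Works

ASNM is a stochastic version of the iterated Hopfield networks of Bertoni, Campadelli and Grossi [2]. Raising the weights of violated constraints is also the principle of Morris's breakout method [9]. More recently, Delacour [4] has studied experimentally an Ising machine that adapts its multipliers from samples.

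Lower bounds for symmetric networks, such as that of Haken and Luby [8], count updates at fixed weights. We know of no earlier lower bound on the number of ASNM cycles, and of no improvement to the estimate in Ref. 6.

Our proofs borrow three ideas:

- Learning from Boltzmann samples is stochastic gradient descent on a log-partition function. This view goes back to Boltzmann machines [1]; see Domke [5] for a quantitative treatment.
- The proximal point method has error at most $R^2/(4t)$ after $t$ unit steps, where $R$ is the initial distance to a minimizer. This sharp bound is due to Taylor, Hendrickx and Glineur [10], improving Güler [7]. It is the model for Proposition 4.3, which needs its own proof because our function has no minimizer.
- Glauber updates decrease free energy. This is a form of the second law for Markov chains [3], and we use it in Proposition 5.1.

## 3. Constraints and Notation

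Let $G=\langle V,E\rangle$ be a graph with $n$ vertices and $m\ge3$ edges. Each edge $uv$ carries the constraint $1-x_ux_v=1$. We identify a state with $S=\{v:x_v=1\}$. An edge is *violated* if it lies inside $S$, so the feasible states are the independent sets. Complementing the graph gives the clique problem, and complementing the variables gives vertex cover.

Throughout, $\alpha\ge1$, and we put
$$L=\ln m,\qquad A=\alpha+\frac L2,\qquad \psi(x)=\frac Ax-\frac L{x^2}.$$
The bounds will be expressed through
$$\Psi_0=\max_{j\in\{1,2,3,4\}}\psi(j),\qquad 
\Psi=\max_{x\ge1}\psi(x)=\begin{cases}A^2/(4L),&A\le2L,\\ A-L,&A\ge2L.\end{cases}$$
Since $L\le 2A$, we have $A/8\le\psi(4)\le\Psi_0\le\Psi\le A$.

Asymptotic notation refers to $m\to\infty$ and is uniform in $\alpha$ and $G$. Norms without a subscript are Euclidean, and $x_+=\max(x,0)$.

## 4. The Model

Given edge weights $\gamma$, let $\gamma(S)$ be the total weight of the violated edges. Up to a constant, the energy maximized in Ref. 6 is $\alpha|S|-\gamma(S)$. The *load* of a vertex is
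$$\ell_v=\sum_{u\in S,\ uv\in E}\gamma_{uv}.$$
An update of $v$ places it in $S$ with probability $1/(1+e^{\ell_v-\alpha})$, and outside $S$ otherwise. Thus the gain is $\beta=1$, as in the convergence analysis of Ref. 6.

All weights start at 1. Cycle $t$ first produces a state $S_t$ and then adds 1 to the weight of each of its $Z_t$ violated edges. We consider two ways of producing $S_t$.

- With **$r$ sweeps**, where $r\ge1$ is an integer, we start from $S_{t-1}$ and update $rn$ independently and uniformly chosen vertices. The initial state is arbitrary.
- At **thermal equilibrium**, we draw $S_t$ from
$$\pi_\gamma(S)=\frac{e^{\alpha|S|-\gamma(S)}}{\Xi(\gamma)},$$
where $\Xi(\gamma)$ is the normalizing sum.

For fixed $G$, $\alpha$ and $t$, the law of the first $t$ cycles with $r$ sweeps tends to the equilibrium law as $r\to\infty$.

The stopping time is $T=\min\{t\ge1:Z_t=0\}$. For the analysis, we let the process continue after $T$, and we write $W_t=Z_1+\dots+Z_t$. We first check that the order of magnitude in Ref. 6 is an upper bound for $\mathbf E[T]$.

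**Proposition 4.1.** *With any number of sweeps, $\mathbf E[T]\le3m(\alpha+L+2)$.*

**Proof.** An edge is violated at most $\alpha+L+1$ times before its weight reaches $\alpha+L+1$. After that, it can be violated at the end of a cycle in two ways.

- It was already violated and neither endpoint was chosen. The latter has probability at most $e^{-2}$.
- The last update of an endpoint placed that endpoint in $S$ while the other was in $S$. This has probability at most $1/(em)$.

For $\sigma=\min(T,t)$, it follows that
$$\mathbf E[W_\sigma]\le m(\alpha+L+1)+e^{-2}\big(m+\mathbf E[W_\sigma]\big)+e^{-1}\mathbf E[\sigma].$$
Rearrange, use $W_\sigma\ge\sigma-1$, and let $t\to\infty$. □

### 4.1. *Equilibrium analysis*

For the rest of Sec. 4, the network is at thermal equilibrium. Let $\Xi_0=\sum_Ie^{\alpha|I|}$, summed over independent sets, and define
$$F(\gamma)=\ln\frac{\Xi(\gamma)}{\Xi_0},\qquad p_e(\gamma)=\pi_\gamma\{e\text{ is violated}\}.$$
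A cycle ends in a feasible state with probability $e^{-F(\gamma)}$. The function $F$ is convex with gradient $-p$. Hence it is non-increasing in each weight, and
$$F(\gamma)-F(\gamma')\le\langle p(\gamma),\gamma'-\gamma\rangle,\qquad
\langle p(\gamma)-p(\gamma'),\gamma-\gamma'\rangle\le0.\tag{1}$$

Conditioning on all units except one gives
$$\pi_\gamma\{v\in S,\ \ell_v\ge x\}\le e^{\alpha-x},\qquad p_e(\gamma)\le e^{\alpha-\gamma_e}.\tag{2}$$
An edge is violated at most $2A$ times before its weight reaches $\alpha+L$, and from then on $p_e\le1/m$. Every bounded stopping time $\sigma$ therefore satisfies
$$\mathbf E[W_\sigma]\le2mA+\mathbf E[\sigma].\tag{3}$$

The next inequality shows that the critical weight is $\alpha+\frac12\ln m$.

**Proposition 4.2.** *Let $y_e=(A-\gamma_e)_+$ and $s=1+\ln(2L)$. If $F(\gamma)\ge1$, then*
$$(1-2/L)\,F(\gamma)\le\langle p(\gamma),y\rangle+s\|p(\gamma)\|_1.$$

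**Proof.** Put $\gamma'_e=\max(\gamma_e,A+1)$ and $\gamma''_e=\gamma'_e+\ln(2L)$.

Order the vertices. For an independent set $I$, let $R(I)$ be the set of vertices having an earlier neighbor in $I$. Every state has a unique representation $S=I\cup D$ with $I$ independent and $D\subseteq R(I)$. Indeed, $I$ must be the set obtained by scanning $S$ in order and keeping each vertex that has no neighbor already kept. Thus
$$\Xi(\gamma')=\sum_Ie^{\alpha|I|}\sum_{D\subseteq R(I)}e^{-\gamma'(D)}\prod_{v\in D}a_v,$$
where
$$a_v=\exp\Big(\alpha-\sum_{u\in I,\ uv\in E}\gamma'_{uv}\Big)\le\frac1{e\sqrt m}.$$

Let $\Pi(I)=\prod_{v\in R(I)}(1+a_v)$. Choose $D$ by including each $v\in R(I)$ independently with probability $a_v/(1+a_v)$. The probability that $D$ contains an edge is at most $m/(e\sqrt m)^2<1/2$. The inner sum above is therefore at least $\Pi(I)/2$. If $I$ is drawn with probability $e^{\alpha|I|}/\Xi_0$, we obtain
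$$\mathbf E[\Pi(I)]\le2e^{F(\gamma')}\le2e^{F(\gamma)}.$$

Passing to $\gamma''$ divides each $a_v$ by at least $2L$. Since $a/2\le\ln(1+a)$ on $[0,1]$, the new inner sum is at most
$$\prod_{v\in R(I)}\Big(1+\frac{a_v}{2L}\Big)\le\Pi(I)^{1/L}.$$
Jensen's inequality gives $F(\gamma'')\le(F(\gamma)+\ln2)/L\le2F(\gamma)/L$. Now apply (1) to $\gamma$ and $\gamma''$, noting that $\gamma''_e-\gamma_e\le y_e+s$. □

### 4.2. *Convergence analysis*

We compare the random weights with a deterministic proximal sequence. Let $z_0$ be the all-ones vector, and let $z_\tau$ minimize $F(z)+\frac12\|z-z_{\tau-1}\|^2$. Then
$$z_\tau=z_{\tau-1}+q_\tau,\qquad q_\tau=p(z_\tau).$$
The two inequalities in (1) give
$$F(z_{\tau-1})\ge F(z_\tau)+\|q_\tau\|^2,\qquad\|q_{\tau+1}\|\le\|q_\tau\|.\tag{4}$$
Splitting each coordinate at the level $\alpha+L$, as for (3), gives
$$\sum_{\tau\le t}\|q_\tau\|_1\le2mA+t.$$

**Proposition 4.3.** *Fix $0<\varepsilon<1$ and let $t=\lceil(1+\varepsilon)m\Psi\rceil$. For sufficiently large $m$, we have $F(z_t)\le(1-\varepsilon/32)L$.*

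**Proof.** Put $f=F(z_t)$, $P=\|q_t\|$ and $\kappa=1-2/L$. Suppose that $f>(1-\varepsilon/32)L$. By (4),
$$F(z_\tau)\ge f+(t-\tau)P^2\qquad(\tau\le t).$$

Let $y_\tau=(A-z_\tau)_+$, coordinatewise. Wherever $y_\tau$ is positive, $y_{\tau-1}=y_\tau+q_\tau$. Hence
$$2\langle q_\tau,y_\tau\rangle\le\|y_{\tau-1}\|^2-\|y_\tau\|^2.$$
Sum Proposition 4.2 over $z_1,\dots,z_t$. Since $s=o(A)$ and $t=O(mA)$, the result is
$$\kappa\big(2tf+t(t-1)P^2\big)\le mA^2-\|y_t\|^2+o(mA^2).$$

At $z_t$ alone, the same proposition gives $\kappa f\le P(\|y_t\|+s\sqrt m)$. As $\|y_t\|\le A\sqrt m$, this implies
$$\kappa^2f^2/P^2\le\|y_t\|^2+o(mA^2).$$
Adding the last two displays yields $(tP+f/P)^2\le(1+o(1))mA^2$. With $x=P\sqrt m$, this reads
$$\frac{tx}m+\frac fx\le(1+o(1))A.\tag{5}$$

Every infeasible state has a violated edge, so $x\ge\|q_t\|_1\ge1-e^{-f}=1-o(1)$. We may therefore replace $x$ by $\max(x,1)$ in (5).

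For $x\ge1$, the definition of $\Psi$ gives $\Psi x+L/x\ge A$. The left side of (5) is then at least
$$A+\varepsilon\Psi-\varepsilon L/32\ge(1+\varepsilon/16)A,$$
a contradiction. □

It remains to show that sampling noise causes little delay.

**Theorem 1.** *At thermal equilibrium, for every graph with $m$ edges and every $\alpha\ge1$,*
$$\mathbf E[T]\le(1+o(1))\,m\Psi.$$

**Proof.** Take $\varepsilon$ and $t$ as in Proposition 4.3. Let $\gamma_\tau$ be the weight vector after cycle $\tau$, and put $X_\tau=\gamma_\tau-\gamma_{\tau-1}$. Then $\|X_\tau\|^2=Z_\tau$, and the conditional mean of $X_\tau$ is $p(\gamma_{\tau-1})$.

Expanding the squares gives
$$\|\gamma_\tau-z_\tau\|^2-\|\gamma_{\tau-1}-z_{\tau-1}\|^2
=2\langle\gamma_{\tau-1}-z_\tau,\,X_\tau-q_\tau\rangle+Z_\tau-\|q_\tau\|^2.$$
By (1), the inner product has non-positive conditional mean. Hence $\mathbf E\|\gamma_t-z_t\|^2\le\mathbf E[W_t]$.

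Let $\sigma$ be the first $\tau\ge t$ with $F(\gamma_\tau)\le L$. For $t\le\tau<\sigma$, inequality (1) and Proposition 4.3 give
$$2\langle p(\gamma_\tau),\gamma_\tau-z_t\rangle\le2\big(F(z_t)-F(\gamma_\tau)\big)\le-\varepsilon L/16.$$
For $\sigma'=\min(\sigma,u)$ with $u\ge t$, it follows that
$$0\le\mathbf E\|\gamma_{\sigma'}-z_t\|^2\le\mathbf E[W_{\sigma'}]-\frac{\varepsilon L}{16}\mathbf E[\sigma'-t].$$
Using (3) and letting $u\to\infty$, we get
$$\mathbf E[\sigma-t]\le\frac{2mA+t}{\varepsilon L/16-1}=o(mA).$$

After $\sigma$, every cycle is feasible with conditional probability at least $1/m$. Thus
$$\mathbf E[T]\le t+o(mA)+m=(1+\varepsilon+o(1))\,m\Psi.$$
Since $\varepsilon$ was arbitrary, the theorem follows. □

## 5. Slow Instances

### 5.1. *First construction*

The first family is built so that only $j$ edges are violated in a typical cycle, although almost all edges are available to absorb penalties.

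**Theorem 2.** *Fix $0<\varepsilon<1$. For all large $m$ and all $\alpha\ge1$, there is a graph with $m$ edges on which, at thermal equilibrium,*
$$\Pr\{T>(1-\varepsilon)m\Psi_0\}=1-o(1).$$

**Proof.** Choose $j\in\{1,2,3,4\}$ with $\psi(j)=\Psi_0$. Let $K$ be a large integer depending only on $\varepsilon$, and put $b=\lceil L^2\rceil$.

*The graph.* A gadget has a *core*, which is a clique divided into blocks $B_1,\dots,B_K$ of size $N$. For each pair $\{a,c\}$ of distinct indices it also has a *selector*, which is an independent set of $b$ vertices. These are joined to all vertices of the other selectors, and to all core vertices outside $B_a\cup B_c$.

Take $j$ disjoint gadgets, with $N$ as large as $m$ edges allow. Add isolated edges to make the total exactly $m$. Then $N=(1+o(1))\sqrt{2m/j}/K$, and there are:

- $(1-1/K+o(1))m$ *cross* edges, joining different blocks;
- at most $m/K$ *inner* edges, lying within blocks;
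- $o(m)$ edges incident to selectors.

*Two likely events.* Let $t=\lfloor(1-\varepsilon)m\Psi_0\rfloor\le mA$. With probability $1-o(1)$, both of the following hold for every state drawn in the first $t$ cycles.

(a) Every vertex of $S$ has load at most $6A$.

(b) In each gadget, $S$ contains a selector vertex or more than $K$ core vertices.

By (2), condition (a) fails with probability at most $2m\,t\,e^{\alpha-6A}\le2Ae^{-A}$.

For (b), note that $\pi_\gamma$ is a product over components. The excluded states of a gadget have total Boltzmann weight at most $(1+KNe^\alpha)^K$. The subsets of a single selector have total weight $(1+e^\alpha)^b$. So (b) fails with probability at most
$$4mA\,(KN)^K(1+e^\alpha)^{K-b}=o(1).$$

*Growth of the weights.* Assume (a) and (b). By (a), each edge is violated at most $6A$ times. To count violations of cross edges, consider each pair of a cycle and a gadget, and let $k$ be the number of its core vertices in $S$.

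1. Suppose $k>K$. By (a), the violated core edges have mean weight at most $6A/(k-1)$. At least half of them therefore have weight at most $12A/K$. An edge is violated at most $12A/K$ times at such weights. These pairs contribute at most $24mA/K$ in total.

2. Suppose $k\le K$ and an edge incident to a selector is violated. There are $o(mA)$ such pairs, and each contributes at most $K^2$.

3. In the remaining case, (b) confines the core vertices of $S$ to two blocks, containing $k_1$ and $k_2$ of them. Every integer $h\ge0$ satisfies $h^2\le1+3\binom h2$, so
$$k_1k_2\le1+\frac32\left[\binom{k_1}2+\binom{k_2}2\right].$$
The bracket counts violated inner edges. These pairs contribute at most $jt+9mA/K$.

Let $g$ be the mean weight of all cross edges. Recall that $j\Psi_0=A-L/j\ge A/8$. If $K$ and then $m$ are large enough, throughout the first $t$ cycles we have
$$g\le1+\frac{jt+33mA/K+o(mA)}{(1-1/K+o(1))m}\le A-\frac Lj-\frac{\varepsilon A}{16}.\tag{6}$$

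*Probability of feasibility.* An independent set of a gadget meets at most one selector and has at most one core vertex. The feasible states of the gadget thus have total Boltzmann weight at most
$$\binom K2(1+e^\alpha)^b\cdot2KNe^\alpha.$$

Now consider the states formed by the endpoints of one cross edge and any subset of the corresponding selector. Let $g_i$ be the mean cross weight in gadget $i$. By Jensen's inequality, these states have total weight at least
$$\binom K2N^2(1+e^\alpha)^b\,e^{2\alpha-g_i}.$$
Gadget $i$ is therefore feasible with probability at most $2Ke^{g_i-\alpha}/N=O(e^{g_i-A})$.

Consequently, a cycle whose starting weights satisfy (6) is feasible with conditional probability
$$O(e^{j(g-A)})=O(e^{-\varepsilon A/16}/m).$$
Sum this over at most $mA$ cycles, and add the failure probabilities of (a) and (b). We obtain $\Pr\{T\le t\}=o(1)$. □

By the convergence noted in Sec. 4, Theorem 2 also holds with $r$ sweeps whenever $r$ is sufficiently large in terms of $m$ and $\alpha$.

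**Corollary 1.** *Let $T^*(m,\alpha)$ be the supremum of $\mathbf E[T]$ at thermal equilibrium over graphs with $m$ edges. Then*
$$T^*(m,\alpha)=\begin{cases}(\frac1{16}+o(1))\,m\ln m,&1\le\alpha=o(\ln m),\\[3pt](1+o(1))\,m(\alpha-\frac12\ln m),&\alpha\ge\frac32\ln m.\end{cases}$$
*For every $\alpha\ge1$, it lies between $(\frac89-o(1))m\Psi$ and $(1+o(1))m\Psi$.*

**Proof.** By Theorems 1 and 2, it suffices to compare $\Psi_0$ and $\Psi$. If $\alpha\ge3L/2$, both equal $\alpha-L/2$.

Otherwise $x=2L/A$ lies in $[1,4]$, and
$$\psi(j)=\big(1-(1-x/j)^2\big)\Psi.$$
Some $j\in\{1,2,4\}$ has $|1-x/j|\le1/3$, which gives the factor $8/9$. If $\alpha=o(L)$, then $x\to4$, and both $\psi(4)$ and $\Psi$ are asymptotic to $L/16$. □

### 5.2. *Second construction*

We now drop the equilibrium assumption. The experiments of Ref. 6 place the compromise between speed and solution quality near $\alpha=n/10$, and our range of $\alpha$ includes that value.

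Let $G$ consist of five disjoint cliques of size $N$, so that $n=5N$. Assume $n/10\le\alpha\le m$. Fix any number of sweeps and any initial state. Put $t=\lfloor cN^2\alpha\rfloor$, where $0<c\le1$ will be chosen later.

Unless stated otherwise, states and weights refer to one fixed clique, and $W$ is its total number of violations in the first $t$ cycles. Let $\ell_v(\tau)$ be the load of $v$ just after the penalty step of cycle $\tau$. Since (2) is no longer available, we need to control the *overload*
$$Y_v=\sum_{1\le\tau\le t,\ v\in S_\tau}(\ell_v(\tau)-6\alpha)_+,\qquad Y=\sum_vY_v.$$

**Proposition 5.1.** $\mathbf E[Y]\le9\,\mathbf E[W]+o(N^2\alpha)$.

**Proof.** Consider the free energy
$$\Phi=\mathbf E[\gamma(S)-\alpha|S|]-H(S,\gamma),$$
where $H$ is the Shannon entropy of the joint law, in natural units. Initially $\Phi\le N^2$. Until the penalty step of cycle $t+1$, all weights lie in $\{1,\dots,t+1\}$, so
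$$\Phi\ge-\alpha N-N-N^2\ln(t+1)=-o(N^2\alpha).$$
A penalty step is an injective map of $(S,\gamma)$ and preserves $H$. The first $t$ penalty steps therefore raise $\Phi$ by $\mathbf E[W]$ in total.

An update of a given vertex $v$ replaces the conditional law $\mu$ of $x_v$, given $S\setminus\{v\}$ and $\gamma$, by the logistic law $\nu$. This lowers $\Phi$ by $\mathbf E[\mathrm{KL}(\mu\|\nu)]\ge0$. We use the variational inequality
$$\mathrm{KL}(\mu\|\nu)\ge\mathbf E_\mu[h]-\ln\mathbf E_\nu[e^h]$$
with $h=x_v(\ell_v-2\alpha)_+$, for which $\mathbf E_\nu[e^h]\le1+e^{-\alpha}$.

Since $\Phi$ is convex in the joint law, an update at a random vertex never raises it, and lowers it by at least
$$\frac1n\,\mathbf E\sum_{v\in S}(\ell_v-2\alpha)_+-e^{-\alpha}.\tag{7}$$

Consider any one of the first $n$ updates of cycle $\tau+1$. A vertex $v\in S_\tau$ has not yet been chosen in that cycle with probability at least $1/3$. Given this, the same bound holds for each other vertex. By Jensen's inequality, the expectation in (7) is at least
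$$\frac13\,\mathbf E\sum_{v\in S_\tau}\Big(\frac{\ell_v(\tau)}3-2\alpha\Big)_+=\frac19\,\mathbf E\sum_{v\in S_\tau}(\ell_v(\tau)-6\alpha)_+.$$
The updates thus lower $\Phi$ by at least $\mathbf E[Y]/9-nte^{-\alpha}$ in total. As $nte^{-\alpha}=o(1)$, the claim follows. □

Call a state $S$ of the clique *loose* if $|S|\le200$ and at least $N/4$ vertices of the clique outside $S$ have load at most $\alpha$. Here loads use the weights in force during the updates of the current cycle.

**Proposition 5.2.** *Given any history, a cycle ends with a specified clique loose with probability $O(1/N)$. It ends with all five cliques loose with probability $O(N^{-5})$.*

**Proof.** Condition on which clique receives each update. The cliques then evolve independently during the cycle. Except with probability $e^{-\Omega(N)}$, each receives at least $N/2$ updates.

Let $u_k(i)$ be the probability that a clique is in a loose state of size $k$ after $i$ of its own updates, with $u_{-1}=0$. A loose state gains a vertex with probability at least $1/8$. Every subset of a loose state is loose. A state of size at most 201 loses a vertex with probability at most $201/N$. Hence
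$$u_k(i+1)\le\tfrac78u_k(i)+u_{k-1}(i)+201/N.$$
The sum $u(i)=\sum_{k=0}^{200}16^{-k}u_k(i)$ satisfies $u(i+1)\le\frac{15}{16}u(i)+402/N$. It is therefore $O(1/N)$ for all $i\ge N/2$. □

**Theorem 3.** *For every $\varepsilon>0$ there is $c'>0$ such that the following holds for all large $N$. On five disjoint cliques of size $N$, with $n/10\le\alpha\le m$, any number $r\ge1$ of sweeps and any initial state,*
$$\Pr\{T>c'm\alpha\}\ge1-\varepsilon.$$
*In particular, $\mathbf E[T]=\Theta(m\alpha)$.*

**Proof.** We show that, with probability close to one, feasibility before time $t$ requires all five cliques to be loose.

Fix one clique. At the end of any cycle $\tau\le t$, put $d_v=\sum_u\gamma_{uv}$ and $Q_v=\sum_u\gamma_{uv}^2$. Let $t_v$ count the cycles so far that ended with $v\in S$. Each such cycle raises $Q_v$ by at most twice the resulting load of $v$. Therefore
$$Q_v\le N+12\alpha t_v+2Y_v.\tag{8}$$

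*Total weight.* At time $t$, the Cauchy–Schwarz inequality gives
$$\sum_vQ_v\ge\frac{4W^2}{N^2},\qquad\sum_vt_v=\sum_{\tau\le t}|S_\tau|\le t+\sqrt{2tW}.$$
The second bound uses $W=\sum_\tau\binom{|S_\tau|}2$.

Set $w=\mathbf E[W]/(N^2\alpha)$. Sum (8) over $v$ and take expectations. Jensen's inequality and Proposition 5.1 yield
$$4w^2\le\alpha^{-2}+12\big(c+\sqrt{2cw}\big)+\frac{18w+o(1)}\alpha.$$
Thus $w$ is arbitrarily small if $c$ is small enough and $N$ is large enough.

Let $U$ be the set of vertices with $d_u>\alpha N/800$ at time $t$. Let $\Lambda$ count the cycles up to $t$ that end with this clique loose. Using $\sum_ud_u\le2W+N^2$, the two propositions and $\alpha\ge N/2$, we get
$$\frac{\mathbf E|U|}N\le1600w+o(1),\qquad\frac{\mathbf E[\Lambda]}{N\alpha}=O(c),\qquad\frac{\mathbf E[Y]}{N\alpha^2}\le18w+o(1).$$
By Markov's inequality, we can choose $c$ so that, with probability at least $1-\varepsilon/10$,
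$$|U|\le\frac N{40000},\qquad\Lambda\le\frac{N\alpha}{1000},\qquad Y\le\frac{N\alpha^2}{200}.\tag{9}$$

*Weight at a single vertex.* We claim that (9) implies $d_v\le\alpha N/4$ for every $v$ up to time $t$. Otherwise, consider the first cycle after which some $v$ exceeds this bound, and write $Q_v=\rho^2N\alpha^2$ with $\rho>0$. Since $d_v\le\sqrt{NQ_v}=\rho\alpha N$, we have $\rho>1/4$.

The cycles counted by $t_v$ are of three kinds.

1. Those with $|S|>200$ number at most $d_v/200\le\rho\alpha N/200$.

2. Those in which $S$ meets $U\setminus\{v\}$ number at most
$$\sum_{u\in U\setminus\{v\}}\gamma_{uv}\le\sqrt{|U|Q_v}\le\rho\alpha N/200.$$

3. In every other such cycle, the loads before the penalty step sum to
$$\sum_{u\in S}d_u\le\frac{\alpha N}4+200\cdot\frac{\alpha N}{800}=\frac{\alpha N}2.$$
At most $N/2$ vertices then have load above $\alpha$, so $S$ is loose. There are at most $\Lambda$ of these cycles.

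Substituting in (8) gives $\rho^2\le0.12\rho+0.022+\alpha^{-2}$. But $\rho>1/4$ implies $\rho^2-0.12\rho>0.032$, a contradiction for large $N$. This proves the claim.

*Conclusion.* With probability at least $1-\varepsilon/2$, (9) holds in all five cliques. By the claim, every state of a clique with at most one vertex is then loose up to time $t$. A feasible state has at most one vertex in each clique. Since $t=O(N^4)$, Proposition 5.2 gives
$$\Pr\{T\le t\}\le\varepsilon/2+t\cdot O(N^{-5})\le\varepsilon.$$
As $m\le5N^2/2$, we may take $c'=2c/5$. The matching upper bound on $\mathbf E[T]$ is Proposition 4.1. □

## 6. Conclusions

At thermal equilibrium, the estimate $m(\alpha+\ln m)$ has the correct order for every $\alpha\ge1$. It is asymptotically exact when $\alpha/\ln m\to\infty$, and too large by a factor of 16 when $\alpha=o(\ln m)$. For $n/10\le\alpha\le m$, its order is attained by five disjoint cliques even with one random sweep per cycle.

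Two questions remain open. When $\alpha$ is of order $\ln m$ and below $\frac32\ln m$, our equilibrium bounds can differ by a factor of up to $9/8$, because the construction uses an integer number of violations per cycle. We also have not shown that the term $m\ln m$ is necessary when both $\alpha$ and the number of sweeps are fixed.
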